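\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Ctx}{C_{\mathrm{tx}}}

\begin{document}

\title{Version Age Difference Thresholds in General Gossip Networks: Conditions and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a transmitter that pays to sample a source and to update one of $n$ gossiping receivers, under a truncated Version Age of Information (VAoI) cost. For two symmetric receivers, Hasan and Arafa proved that the comparison between transmitting and idling is monotone in the VAoI difference, and they later treated fully connected networks with reliable gossip. We allow any topology, unequal links and correlated gossip, and ask when the optimal choice among \emph{all} actions has a threshold in the lag of the oldest receiver. Let $p$ and $r$, both positive, be the probabilities that a direct transmission and a gossip slot reach that receiver, and let $\alpha$ be the source change probability. We give explicit sufficient conditions that involve neither the costs nor the truncation level. In symmetric networks of any size, the threshold exists if $\alpha(1-p)(1-r)\le pr$, and it exists for all $\alpha,p,r$ if sampling is free. Counterexamples show that neither symmetry nor free sampling can be dropped from the second statement. With equal direct links and independent incoming gossip links of fixed reliability $q$, an in-degree of $\log_{1/(1-q)}n+O(1)$ guarantees the threshold whatever the rest of the network is. When receivers may carry unequal weights, this degree is best possible up to the additive constant.
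\end{abstract}

\section{Introduction}

A monitor that acts on remote data needs that data to be recent. Age of Information (AoI) \cite{AoI,AoISurvey} measures this by the time since the data was generated. When the source changes only occasionally, it is more natural to count the changes that the monitor has missed. This count is the Version Age of Information (VAoI) \cite{AoG}, which is widely used for networks whose receivers \emph{gossip}, that is, forward their versions to one another \cite{GossipSurvey}.

Threshold policies are known to be optimal in many freshness problems without gossip. Examples include joint sampling and updating \cite{ZhouSaad,Gong} and scheduling over two channels, where the direction of the threshold depends on the channel parameters \cite{Pan}. For gossip networks, \cite{VAoIPolicy} obtains a threshold policy on a ring with an energy harvesting sensor. The closest work is by Hasan and Arafa. After an AoI study \cite{HA1}, they introduced the model used here, for two receivers, in \cite{HA2}. They proved a sampling threshold in the transmitter VAoI. For symmetric links, they also proved that the older receiver should be served, and that the gap between transmitting and idling is monotone in the VAoI difference \cite[Thm.~2]{HA2}. General networks were left open. Their sequel \cite{HA3} carries the first two properties over to $n$ fully connected receivers. For symmetric links and reliable gossip, it also obtains a difference threshold between transmitting and idling, with activation in the minimum VAoI.

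In this work, we study the difference threshold on arbitrary networks and at every state. The two-receiver proof relies on the fact that a gossip slot which misses the older receiver has the same effect as a failed transmission. This is false in larger networks. Moreover, comparing two actions does not determine the optimal policy, since the transmitter can also sample or serve another receiver.

Theorem~\ref{thm:gap} gives a condition, valid on any network, under which the transmit-versus-idle gap is monotone. It contains \cite[Thm.~2]{HA2} and overlaps with \cite{HA3} for symmetric networks with reliable gossip. Theorem~\ref{thm:policy} gives explicit conditions for a threshold in the optimal policy itself, whether gossip is more or less reliable than the direct link. Its conclusion is stronger than that of \cite[Thm.~2]{HA2} already for $n=2$. Theorem~\ref{thm:free} removes all conditions on the parameters when the network is symmetric and sampling is free. Two counterexamples mark the limits. Theorem~\ref{thm:sparse} shows that, with unequal weights and equal direct links, the in-degree that our conditions require is optimal up to an additive constant. Theorem~\ref{thm:two} shows that the optimal policy can lack a difference threshold even in the model of \cite{HA2}. We do not address the activation property of \cite{HA3}.

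The proofs express the marginal cost of the oldest receiver's lag through the time until that receiver next hears from anyone. Proving monotone policies without supermodularity \cite{Krishnamurthy} and comparing coupled sample paths \cite{LNT} are established ideas, which we adapt to this quantity.

\section{System Model and MDP Formulation}

The system consists of a source, a transmitter (TX) and receivers RX$_1,\ldots,$RX$_n$, $n\ge2$. The state lists the VAoI $k$ of TX and the VAoIs of the receivers, truncated at a finite level $V$:
\begin{align}
\mathcal S=\{(k,v_1,\ldots,v_n):0\le k\le v_i\le V\ \forall i\}.
\end{align}
In each slot, TX sees the state and idles ($u=0$), transmits to RX$_i$ ($u=i$), or samples ($u=n+1$). The source then changes ($\delta=1$) with probability $\alpha\in(0,1)$, and otherwise $\delta=0$. A change moves $s$ to $\hat s=(s+\mathbf 1)\wedge V$. The action is applied last.

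A transmission to RX$_i$ succeeds with probability $p_i\in(0,1]$ and then sets $v_i$ to the VAoI of TX. Sampling sets $k$ to zero. Gossip takes place only under the \emph{gossip actions} $0$ and $n+1$. A random directed graph $\Gamma$ of successful links is drawn, and $v$ is replaced by $G_\Gamma v$, where
\begin{align}
(G_\Gamma v)_i=\min\big(\{v_i\}\cup\{v_j:(j\to i)\in\Gamma\}\big).
\end{align}
The law of $\Gamma$, which has no loops, is arbitrary. Source changes, direct links and gossip graphs are independent of each other and i.i.d.\ over slots. The one-step cost is
\begin{align}
c(s,u)=\sum_{i=1}^n w_iv_i+C(u),
\end{align}
with weights $w_i>0$, $C(0)=0$, $C(i)=\Ctx\ge0$ for $1\le i\le n$, and $C(n+1)=C_s\ge0$.

The network is \emph{symmetric} if the $p_i$ are equal, the $w_i$ are equal, and the law of $\Gamma$ is invariant under relabeling the receivers. This covers the symmetric models of \cite{HA2} and \cite{HA3}. The latter charges the VAoIs of the next slot, which shifts all action values at a state by the same amount.

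We minimize the long-term average cost. The Bellman equation is
\begin{align}
\rho^\star+U(s)&=\min_u Q(s,u),\label{eq:bellman}\\
Q(s,u)&\triangleq c(s,u)+\E[U(s')\mid s,u],
\end{align}
where $s'$ is the next state. An action is \emph{optimal} at $s$ if it attains the minimum.

Fix $k,v_2,\ldots,v_n$ and let $m=\max_{j\ge2}v_j$. We study the states
\begin{align}
s_d=(k,m+d,v_2,\ldots,v_n),\qquad 0\le d\le V-m,
\end{align}
in which RX$_1$ is oldest and lags by $d$. Up to relabeling, every state has this form. Let $p=p_1$, and let $r$ be the probability that $\Gamma$ contains a link into RX$_1$. We assume $r>0$ throughout. Define
\begin{align}
\Lambda&\triangleq\begin{cases}0,&\text{symmetric network},\\ \sum_{j\ge2}1/p_j,&\text{otherwise},\end{cases}\\
B&\triangleq\max\{\Lambda+1/p,\ (\Lambda+1)/r\}.
\end{align}
Informally, $\Lambda$ bounds the mean time that TX can usefully spend on other receivers between two gossip slots, and $B$ bounds the mean time until RX$_1$ is reached.

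\section{Properties of the Relative Value Function and Structure of the Optimal Policy}

We begin with basic properties. They are essentially those of \cite{HA2,HA3}, and we include a proof for the present model.

\begin{lemma}[Monotonicity]\label{lem:mono}
Equation \eqref{eq:bellman} has a solution in which $\rho^\star$ is the optimal average cost, $U(\mathbf 0)=0$, and $U$ is coordinate-wise nondecreasing. For this solution:
(i) if $v_j=k$, then $Q(s,0)\le Q(s,j)$;
(ii) if $C_s=0$, then $Q(s,n+1)\le Q(s,0)$;
(iii) in a symmetric network, $v_i\ge v_j$ implies $Q(s,i)\le Q(s,j)$.
\end{lemma}

\begin{proof}
For a fixed action and fixed random outcomes, the next state is order-preserving in the current one. By value iteration, the optimal $\gamma$-discounted cost $U^\gamma$ is nondecreasing, and it is invariant under relabeling in a symmetric network. The \emph{cyclic policy} repeats the actions $n+1,1,\ldots,n$. Each round ends in $\mathbf 0$ with probability at least $(1-\alpha)^n\prod_ip_i$, so the time to reach $\mathbf 0$ has a geometric tail. Hence $U^\gamma-U^\gamma(\mathbf 0)$ is bounded uniformly in $\gamma$. A subsequential limit as $\gamma\uparrow1$ solves \eqref{eq:bellman}, and $\rho^\star$ is then the optimal average cost \cite[Ch.~8]{Puterman}.

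In (i) and (ii), the action on the left costs no more and leads to a coordinate-wise smaller or equal state. In (iii), the same holds after exchanging the labels $i$ and $j$ upon success.
\end{proof}

We use this solution from now on. Let $\mathcal S_1$ be the set of states in which RX$_1$ is an oldest receiver. For $s\in\mathcal S_1$, put $h=h(s)=V-v_1$, and let $s^+$ be $s$ with $v_1$ replaced by $(v_1+1)\wedge V$. Define
\begin{align}
D(s)&\triangleq[U(s^+)-U(s)]/w_1,\\
\bar D(s)&\triangleq(1-\alpha)D(s)+\alpha D(\hat s),\\
M(s,u)&\triangleq[Q(s^+,u)-Q(s,u)]/w_1.
\end{align}
Then $D\ge0$, and $D(s)=0$ if $h=0$. We say that RX$_1$ is \emph{reached} in a slot if a transmission to it succeeds or a gossip link enters it. This has probability $\theta_u$, where $\theta_1=p$, $\theta_0=\theta_{n+1}=r$, and $\theta_u=0$ otherwise.

\begin{lemma}[Marginal costs]\label{lem:marg}
Let $s\in\mathcal S_1$ and $h\ge1$. If RX$_1$ is not reached, then $s'\in\mathcal S_1$ and $h(s')=h-\delta$. Moreover,
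\begin{align}
M(s,u)=1+\E[D(s');\ \text{RX$_1$ not reached}].\label{eq:M}
\end{align}
If $u$ is optimal at $s^+$, then $D(s)\ge M(s,u)$. If $u$ is optimal at $s$, then $D(s)\le M(s,u)$, strictly unless $u$ is also optimal at $s^+$.
\end{lemma}

\begin{proof}
Apply $u$ at $s$ and $s^+$ with the same random outcomes. Since RX$_1$ is oldest, its version is never adopted by another receiver. If it is reached, its new VAoI does not depend on its old one, so the next states coincide. Otherwise it remains oldest, and the next states are $s'$ and $(s')^+$. This gives \eqref{eq:M}. The inequalities follow from \eqref{eq:bellman} at $s$ and $s^+$.
\end{proof}

In particular,
\begin{align}
M(s,1)=1+(1-p)\bar D(s).\label{eq:M1}
\end{align}
We next bound $D$ from both sides. Let $\theta=\max\{p,r\}$ and $a_x=x+\alpha(1-x)$. Starting from $\phi_0=0$, define $\phi_h$ and $\psi_h$ for $h\ge1$ by
\begin{align}
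\phi_h=\theta+(1-\theta)\psi_h,\quad \psi_h=(1-\alpha)\phi_h+\alpha\phi_{h-1}.\label{eq:phi}
\end{align}
Eliminating $\phi_h$ gives
\begin{align}
a_\theta\psi_h=\theta(1-\alpha)+\alpha\phi_{h-1},\label{eq:psi}
\end{align}
so $\phi_h,\psi_h\in(0,1]$ by induction. Truncation enters both bounds below through the same factor, which is why $V$ will not appear in our conditions.

\begin{lemma}[Increment bounds]\label{lem:bounds}
For every $s\in\mathcal S_1$,
\begin{align}
\phi_h/\theta\le D(s)\le B\phi_h.
\end{align}
Hence, for $h\ge1$, $\psi_h/\theta\le\bar D(s)\le B\psi_h$ and
\begin{align}
(1-\theta_u)\psi_h/\theta\le M(s,u)-1\le(1-\theta_u)B\psi_h.\label{eq:Mb}
\end{align}
\end{lemma}

\begin{proof}
The case $h=0$ is trivial. Let $\kappa\ge0$ be the minimum of $\theta D(s)/\phi_h$ over states with $h\ge1$, attained at $s$. Take $u$ optimal at $s^+$. If $\kappa<1$, Lemma~\ref{lem:marg} and \eqref{eq:phi} give the contradiction
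\[
D(s)\ge1+\kappa(1-\theta)\psi_h/\theta>\kappa\phi_h/\theta .
\]

For the upper bound, let $b(s)=B$ in a symmetric network. Otherwise let
\[
b(s)=B-\sum_{j\ge2:\,v_j=k}1/p_j .
\]
In both cases $B\ge b(s)\ge B-\Lambda\ge1/p\ge1/\theta$ and $b(\hat s)\le b(s)$. By Lemma~\ref{lem:mono}, some optimal action $u$ at $s$ is a gossip action, or is action $1$, or, in a nonsymmetric network only, is a transmission to some $j\ge2$ with $v_j>k$. For this action and either value of $\delta$,
\begin{align}
\E[b(s');\ \text{RX$_1$ not reached}\mid\delta]\le b(s)-1.\label{eq:drift}
\end{align}
Indeed, the left side is at most $(1-r)B\le B-\Lambda-1$ in the first case and $(1-p)b(s)\le b(s)-1$ in the second. In the third, a success has probability $p_j$ and lowers $b$ by at least $1/p_j$.

Now let $\kappa$ be the maximum of $D(s)/(b(s)\phi_h)$ over states with $h\ge1$, attained at $s$. By \eqref{eq:phi},
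\[
b(s)\phi_h-1-(b(s)-1)\psi_h=(\theta b(s)-1)(1-\psi_h)\ge0.
\]
If $\kappa>1$, Lemma~\ref{lem:marg} and \eqref{eq:drift} give the contradiction
\[
D(s)\le1+\kappa(b(s)-1)\psi_h<\kappa b(s)\phi_h .
\]
The remaining bounds follow by averaging over $\delta$.
\end{proof}

We first compare transmitting with idling. Define
\begin{align}
g(d)&\triangleq Q(s_d,1)-Q(s_d,0),\\
\sigma&\triangleq\mathbb P(\text{no link of $\Gamma$ enters RX$_1$, and }G_\Gamma v\ne v),
\end{align}
where $v$ is the receiver vector of $s_d$. The probability $\sigma$ does not depend on $d$, and $\sigma\le1-r$.

\begin{theorem}[Transmit-versus-idle gap]\label{thm:gap}
In any network, $g$ is nondecreasing if
\begin{align}
\sigma(rB-1)\le r-p,\label{eq:g1}
\end{align}
and nonincreasing if
\begin{align}
\sigma\big(1-1/(pB)\big)\le p-r.\label{eq:g2}
\end{align}
\end{theorem}

\begin{proof}
Let $s=s_d$ with $h\ge1$. With probability $1-r-\sigma$, an idle slot misses RX$_1$ and its gossip changes nothing. Thus \eqref{eq:M}, \eqref{eq:M1} and Lemma~\ref{lem:bounds} give
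\begin{align}
\frac{g(d+1)-g(d)}{w_1}=(r-p+\sigma)\bar D(s)-\sigma D^\ast\label{eq:gdiff}
\end{align}
for some $D^\ast\in[\psi_h/\theta,B\psi_h]$.

Condition \eqref{eq:g1} forces $\theta=r$. Then \eqref{eq:gdiff} is at least $\psi_h[(r-p+\sigma)/r-\sigma B]\ge0$. Condition \eqref{eq:g2} forces $\theta=p$. If $\sigma\le p-r$, both terms of \eqref{eq:gdiff} are nonpositive. Otherwise \eqref{eq:gdiff} is at most $\psi_h[(r-p+\sigma)B-\sigma/p]\le0$.
\end{proof}

We have $\sigma=0$ whenever $v_2=\cdots=v_n$, and in particular whenever $n=2$. The direction of $g$ is then the sign of $r-p$, which recovers \cite[Thm.~2]{HA2} without its symmetry assumption.

We now turn to the optimal policy. A failed transmission leaves the state unchanged unless the source changes, so an optimal transmission remains optimal until one of these two events occurs. The probability that the source changes while all attempts have failed is
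\begin{align}
\beta\triangleq\alpha(1-p)/a_p\ \le\ 1-p .
\end{align}

\begin{theorem}[VAoI-difference threshold of the optimal policy]\label{thm:policy}
Consider any network, costs and truncation level.

(a) Suppose that $r>p$ and
\begin{align}
(1-r)\Lambda\le\Big(\frac1p-\frac1r\Big)(r-\beta),\label{eq:ca}
\end{align}
where $\beta$ is replaced by $1-p$ if some $p_j$ exceeds $p$. If a gossip action is optimal at $s_d$, then a gossip action is optimal at $s_{d'}$ for every $d'\ge d$.

(b) Suppose that $r<p$ and
\begin{align}
\frac{\beta\Lambda}{r}\le\Big(\frac1r-\frac1p\Big)(r-\beta).\label{eq:cb}
\end{align}
If transmitting to RX$_1$ is optimal at $s_d$, then it is optimal at $s_{d'}$ for every $d'\ge d$.

(c) If $r=p$ and the network is symmetric, then the set of optimal actions among $0,1,n+1$ does not depend on $d$.
\end{theorem}

\begin{proof}
It suffices to pass from $s=s_d$, with $h\ge1$, to $s^+$. Write $D=D(s)$ and $z=\phi_{h-1}\in[0,1]$, and note that $(1-\beta)/p=1/a_p$.

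(a) Here $\theta=r$. Condition \eqref{eq:ca} implies $(1-r)\Lambda\le r/p-1$, so $B=\Lambda+1/p$. It can therefore be written as
\begin{align}
(1-r)B\le K\triangleq\frac{1-\beta}{p}+\frac\beta r-1.\label{eq:K}
\end{align}
Suppose that a gossip action $u$ is optimal at $s$, but none is optimal at $s^+$. Lemma~\ref{lem:marg} and \eqref{eq:Mb} give
\begin{align}
D<M(s,u)\le1+K\psi_h.\label{eq:up}
\end{align}
Some transmission $j$ is optimal at $s^+$, so $D\ge M(s,j)$. If $\beta$ was replaced by $1-p$, then $K=(1-p)/r$, and \eqref{eq:Mb} gives $D\ge1+K\psi_h$, contradicting \eqref{eq:up}. Otherwise $p_j\le p$. Keeping only the failed transmission in \eqref{eq:M},
\[
D\ge1+(1-p)\big[(1-\alpha)D+\alpha z/r\big].
\]
Rearranging and using \eqref{eq:psi},
\[
D-1\ge\frac{1-p}{a_p}\Big(1-\alpha+\frac{\alpha z}{r}\Big)=\frac{(1-p)a_r}{r\,a_p}\,\psi_h=K\psi_h,
\]
which again contradicts \eqref{eq:up}.

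(b) Here $\theta=p$ and $B=(\Lambda+1)/r$. Suppose that action $1$ is optimal at $s$ but not at $s^+$. Then $D<M(s,1)$, and \eqref{eq:M1} and Lemma~\ref{lem:bounds} yield
\begin{align}
a_p(D-1)<(1-p)(1-\alpha+\alpha Bz).\label{eq:b1}
\end{align}
An optimal action $u$ at $s^+$ has $\theta_u\le r$. From $D\ge M(s,u)$, \eqref{eq:Mb} and \eqref{eq:psi},
\begin{align}
a_p(D-1)\ge(1-r)(1-\alpha+\alpha z/p).\label{eq:b2}
\end{align}
Both right sides are affine in $z$. That of \eqref{eq:b1} is the smaller one at $z=0$. At $z=1$, it is at most that of \eqref{eq:b2} exactly when $\beta B\le1-(r-\beta)/p$, which is \eqref{eq:cb}. Hence \eqref{eq:b1} and \eqref{eq:b2} are incompatible.

(c) Now $B=1/\theta$, so the two bounds in \eqref{eq:Mb} agree, and $M(s,u)$ is the same for $u=0,1,n+1$. By Lemma~\ref{lem:mono}(iii), one of these actions is always optimal.
\end{proof}

\begin{corollary}[Symmetric networks]\label{cor:sym}
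In a symmetric network of any size, $g$ is monotone in the direction of $r-p$ if $\sigma\le p$. The conclusions of Theorem~\ref{thm:policy} hold if
\begin{align}
\alpha(1-p)(1-r)\le pr.\label{eq:sym}
\end{align}
Both conditions hold for every $\alpha$ when $p+r\ge1$.
\end{corollary}

\begin{proof}
We have $\Lambda=0$ and $B=1/\min\{p,r\}$. For $r\ne p$, the relevant one of \eqref{eq:g1} and \eqref{eq:g2} becomes $\sigma\le p$, and for $r=p$ both hold. Conditions \eqref{eq:ca} and \eqref{eq:cb} become $\beta\le r$, which is \eqref{eq:sym}.
\end{proof}

\begin{corollary}[Logarithmic in-degree]\label{cor:deg}
Let $p_j=p<1$ for all $j$. Suppose that RX$_1$ has $\Delta$ incoming links, each succeeding independently with probability $q$. If
\begin{align}
n(1-q)^\Delta\le p(1-p),\label{eq:deg}
\end{align}
then $g$ is nondecreasing and the conclusion of Theorem~\ref{thm:policy}(a) holds, whatever the other links and the weights are.
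\end{corollary}

\begin{proof}
Since $1-r=(1-q)^\Delta$, we get $r>p$ and $(1-r)(\Lambda+1/p)\le(1-p)/r$. This is \eqref{eq:ca} with $1-p$ in place of $\beta$, so \eqref{eq:ca} holds and $B=\Lambda+1/p$. As $\sigma\le1-r$, it also gives \eqref{eq:g1}.
\end{proof}

When sampling is free, symmetric networks need no condition on the parameters. The proof couples two trajectories by the number of gossip slots they have used, and shows that they cannot cross.

\begin{theorem}[Free sampling]\label{thm:free}
Let the network be symmetric and $C_s=0$. For $u\in\{0,n+1\}$, the gap $Q(s_d,1)-Q(s_d,u)$ is nondecreasing in $d$ if $r\ge p$ and nonincreasing if $r\le p$. Hence the conclusions of Theorem~\ref{thm:policy} hold for all $n,\alpha,p,r$ and $\Ctx$.
\end{theorem}

\begin{proof}
\emph{Interpolation.} Let $\mathcal S_1^\circ=\{s\in\mathcal S_1:h\ge1\}$. Let $H$ be the event that, in the current slot, RX$_1$ is reached or its VAoI becomes $V$. For $\lambda\in[0,1]$, $s\in\mathcal S_1^\circ$ and $u\in\{0,1,n+1\}$, consider
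\begin{align*}
Q_\lambda(s,u)&=c(s,u)+\lambda w_1+\E[U(s')1_H+U_\lambda(s')1_{H^c}],\\
U_\lambda(s)&=\min\{Q_\lambda(s,1),Q_\lambda(s,n+1)\}-\rho^\star .
\end{align*}
Since $\mathbb P(H)\ge\min\{p,r\}>0$, this is a contraction and has a unique solution. By Lemma~\ref{lem:mono}(ii)--(iii), action $1$ or $n+1$ is optimal at each state of $\mathcal S_1$. Together with the coupling of Lemma~\ref{lem:marg}, uniqueness gives
\[
Q_0(s,u)=Q(s,u),\qquad Q_1(s,u)=Q(s^+,u).
\]

Let $\pi_\lambda$ sample when $Q_\lambda(s,n+1)\le Q_\lambda(s,1)$, and take action $1$ otherwise. We repeat the argument of \cite[Thm.~1]{HA2}. The event $H$ does not depend on $k$, so the contraction preserves monotonicity in $k$. Thus $Q_\lambda(s,1)$ is nondecreasing in $k$, while $Q_\lambda(s,n+1)$ is independent of $k$. Consequently, if $\pi_\lambda$ samples at $(k,v)$, it samples at every feasible $(k',v)$ with $k'\ge k$.

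The value $U_\lambda(s)$ is a minimum over finitely many stationary policies, each with cost affine in $\lambda$. So $Q_\lambda$ is continuous and piecewise affine, and $\pi_\lambda$ changes only finitely often. On an open interval where $\pi_\lambda=\pi$,
\[
\partial_\lambda Q_\lambda(s,u)=w_1\E[\tau_u],
\]
where $\tau_u$ counts the slots up to and including the first occurrence of $H$, when $u$ is followed by $\pi$. It remains to compare $\E[\tau_1]$ with $\E[\tau_u]$ for a gossip action $u$.

\emph{Coupling.} Draw i.i.d.\ graphs $\Gamma_1,\Gamma_2,\ldots$ from the law of $\Gamma$ conditioned on no link entering RX$_1$. (If $r=1$, use empty graphs.) Let $X_t$ count the source changes in the first $t$ slots. Run two chains from $s$, as long as $X_t<h$, with the same source changes. One starts with $u$, the other with $1$, and both then follow $\pi$. In each chain, all transmissions fail and the $i$th gossip slot uses $\Gamma_i$. Let $N_t^u,N_t^1$ be their numbers of gossip slots by time $t$, and $k_t^u,k_t^1$ their transmitter VAoIs. A slot misses RX$_1$ with probability $1-r$ or $1-p$, so for $e\in\{u,1\}$,
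\begin{align}
\mathbb P(\tau_e>t)=\E\big[1_{\{X_t<h\}}(1-r)^{N_t^e}(1-p)^{t-N_t^e}\big].\label{eq:surv}
\end{align}
Gossip commutes with source changes. Hence the chains have equal receiver VAoIs whenever $N_t^u=N_t^1$.

We claim that for every $t\ge1$,
\begin{align}
N_t^u>N_t^1,\quad\text{or}\quad N_t^u=N_t^1\text{ and }k_t^u\ge k_t^1.\label{eq:inv}
\end{align}
The first alternative holds at $t=1$. From the first alternative, chain $1$ can catch up only by sampling, after which its transmitter VAoI is zero. From the second, if chain $1$ samples, so does chain $u$, by the threshold property of $\pi$. If chain $1$ transmits, then chain $u$ either samples and moves ahead, or transmits and preserves the order. This proves \eqref{eq:inv}.

By \eqref{eq:surv} and \eqref{eq:inv}, $\E[\tau_u]\le\E[\tau_1]$ if $r\ge p$, and the reverse holds if $r\le p$. Integrating over $\lambda$ proves the monotonicity. The last assertion follows from Lemma~\ref{lem:mono}(iii).
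\end{proof}

\section{Counterexamples and Numerical Examples}

Symmetry cannot be dropped from Theorem~\ref{thm:free}, and Corollary~\ref{cor:deg} is close to best possible.

\begin{theorem}[Failure below logarithmic in-degree]\label{thm:sparse}
Let $p,q\in(0,1)$ and $r=1-(1-q)^\Delta>p$, and suppose that
\begin{align}
(n-\Delta-2)(1-r)>1-p.\label{eq:fail}
\end{align}
There is a weighted $n$-receiver network, with $p_j=p$ for all $j$ and with $\Delta$ independent links of reliability $q$ into RX$_1$, that has the following property. For any $\alpha,C_s,\Ctx$ and all large $V$, there are states $s_d$ and lags $0<d_1<d_2$ such that only gossip actions are optimal at $s_0$ and $s_{d_2}$, while only transmissions are optimal at $s_{d_1}$. Moreover, $g(0)>0>g(d_1)$ and $g(d_2)>0$.
\end{theorem}

\begin{proof}
Besides RX$_1$, the network has $\Delta$ \emph{followers}, two receivers $y$ and $z$, and $\ell=n-\Delta-3$ isolated receivers. By \eqref{eq:fail} and $r>p$, we have $\ell\ge1$. The links from the followers to RX$_1$ have reliability $q$. The links from RX$_1$ to the followers, and the link $y\to z$, always succeed. There are no other links. The weights are $w\in(1-p/2,1)$ for RX$_1$, $p/(2\Delta)$ for each follower, $3p/2$ for $z$, and $1$ for the rest.

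\emph{A static problem.} Suppose for now that the source never changes, actions are free, and $k=0$. Initially $y$ has VAoI $0$, RX$_1$ has $1+x$, and every other receiver has $1$. Let $W_u(x)$ be the least expected total cost when the first action is $u$. Here $W_{n+1}=W_0$.

First take $x=0$, so each receiver is either fresh or stale. A stationary policy repeats a transmission until it succeeds, which takes mean time $1/p>1$. Actions that cannot change the state are strictly suboptimal. So is a transmission to $z$, or to a follower when RX$_1$ is fresh, since one gossip slot achieves at least as much.

Serving a follower $j$ while RX$_1$ is stale is also strictly suboptimal. Serve RX$_1$ instead, and exchange the roles of $1$ and $j$ until the next gossip slot. This saves cost because $w>w_j$, and that slot makes all followers fresh.

An optimal policy is thus a sequence of jobs, whose cost is the weighted sum of mean completion times, as in \cite{Smith}. The jobs are the $\ell$ transmissions to isolated receivers, a transmission $T$ to RX$_1$, and one of two gossip patterns. Type I has a slot $G_1$ before $T$ that refreshes $z$, and a slot $G_2$ after $T$ that refreshes the followers. Type II has a single slot $G$ after $T$.

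For a job $J$ with mean length $L_J$ and mean completion time $t_J$, let $e_J$ be its weight minus $pL_J$. Within each type, $\sum_JL_Jt_J$ does not depend on the order, so it suffices to minimize $\sum_Je_Jt_J$. Isolated jobs have $e_J=0$, and
\[
e_{G_1}=\tfrac p2,\quad e_{G_2}=-\tfrac p2,\quad e_G=p,\quad -\tfrac p2<e_T<0.
\]
For Type II, the sum equals $(e_T+e_G)t_T+e_G(t_G-t_T)$. The only best orders are therefore
\[
\text{I: }G_1,\text{ isolated},T,G_2;\qquad\text{II: }T,G,\text{ isolated}.
\]
The cost of I minus that of II is
\[
(w+p/2)(\ell/p+1)-(\ell/p+3/2).
\]
It vanishes at $w^\ast=1-\frac p2+\frac{p}{2(\ell+p)}\in(1-\frac p2,1)$.

A lag $x>0$ adds $wx\E[\tau]$ to the cost of a policy, where $\tau$ is the time until RX$_1$ is reached. Take $w=w^\ast$. There are finitely many stationary policies, so for small $x$ the value $W_0(x)$ is attained by a policy that is optimal at $x=0$. That policy follows I and has
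\[
\E[\tau]=1+(1-r)(\ell+1)/p .
\]
By \eqref{eq:fail}, this exceeds the value $1/p$ of order II. Hence $W_1(x_1)<W_0(x_1)$ for some rational $x_1>0$. Now decrease $w$ slightly. This inequality persists, and $W_0(0)<W_j(0)$ for all $1\le j\le n$.

Finally, gossiping until RX$_1$ is reached gives $\E[\tau]=1/r$, whereas starting with a transmission gives $\E[\tau]\ge1+(1-p)/r>1/r$. So $W_0(x_2)<W_j(x_2)$ for all $1\le j\le n$ and some integer $x_2>x_1$.

\emph{Return to the original problem.} For $x\in\{0,x_1,x_2\}$, let $s$ be $L$ times the static initial state, where $L$ and $Lx_1$ are integers and $V\ge L(1+x_2)$. Let $\xi(t)$ be the static VAoI vector driven by the same actions and links. By induction,
\[
L\xi_i(t)\le v_i(t)\le L\xi_i(t)+t .
\]
The cyclic policy bounds $\rho^\star$ by a constant independent of $V$. Iterating \eqref{eq:bellman} over $t_0$ slots and using $U\ge0$ gives
\[
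Q(s,u)\ge LW_u^{(t_0)}(x)-t_0\rho^\star,
\]
where the $t_0$-slot static value $W_u^{(t_0)}$ increases to $W_u$ as $t_0\to\infty$.

Conversely, take $u$, follow the static optimum until $\xi=0$, and then use the cyclic policy until the state is $\mathbf 0$. Both durations have geometric tails that do not depend on $L$ or $V$. Since $\rho^\star\ge0$ and $U(\mathbf 0)=0$, this gives $Q(s,u)\le LW_u(x)+O(1)$. Hence $Q(s,u)/L\to W_u(x)$ uniformly in $V$. For large $L$, the claim holds with $d_i=Lx_i$.
\end{proof}

For fixed $p$ and $q$, \eqref{eq:deg} and \eqref{eq:fail} place the critical in-degree at $\log_{1/(1-q)}n+O(1)$. For slow sources the match is closer. With equal direct links, \eqref{eq:ca} holds for all small $\alpha$ if $n(1-r)<1-p$. Theorem~\ref{thm:sparse} with $\Delta=1$ gives a counterexample for every $\alpha$ if $r>p$ and $(n-3)(1-r)>1-p$.

Free sampling cannot be dropped from Theorem~\ref{thm:free} either.

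\begin{theorem}[Failure for two symmetric receivers]\label{thm:two}
Let $n=2$, $w_1=w_2=1$, $p_1=p_2=1/4$ and $V=8$, with independent gossip links of reliability $\alpha^2$. For every small enough $\alpha$, there are $C_s,\Ctx>0$ such that only transmissions are optimal at $(1,6,2)$, while no transmission is optimal at $(1,2,2)$ or $(1,7,2)$.
\end{theorem}

\begin{proof}
Take $C_s=2\nu/\alpha$ and $\Ctx=p(18-\nu)/\alpha$, with $\nu$ in a small closed interval $I$ centered at $5/2$.

\emph{A deterministic limit.} The cyclic policy shows that $\alpha U$ stays bounded as $\alpha\to0$, and idling shows that $\rho^\star\le16$. Let $(Y,\rho)$ be a limit point of $(\alpha U,\rho^\star)$ along a sequence on which $\nu$ converges. Multiply $Q(s,u)-\rho^\star-U(s)$ by $1$ for idling, by $\alpha/p$ for transmitting and by $\alpha$ for sampling. In the limit,
\begin{align}
Y(s)=\min\{&v_1+v_2-\rho+Y(\hat s),\ 2\nu+Y(0,v_1,v_2),\notag\\
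&18-\nu+Y(k,k,v_2),\notag\\
&18-\nu+Y(k,v_1,k)\}.\label{eq:limit}
\end{align}
We call these moves waiting, sampling and serving. A move is \emph{tight} if it attains the minimum. If a move is not tight, its action is not optimal for small $\alpha$.

Let $\Phi(v)=6v-v^2/2$. Let $J(s)$ be the number of nonzero $v_i$ if $k=0$, and $J(s)=0$ otherwise. Put $\Psi(s)=\Phi(v_1)+\Phi(v_2)-\nu J(s)$. The \emph{reduced cost} of a move is its cost with $\rho=11$ plus the change in $\Psi$. Apart from loops of positive cost, the reduced costs are:
\begin{center}
\begin{tabular}{ll}
wait & $\frac52|\{i:v_i=8\}|+\nu J(s)$\\[2pt]
sample, $k\ge1$ & $0$\\[2pt]
serve $i$, $k=0<v_i$ & $(v_i-6)^2/2$\\[2pt]
serve $i$, $k\ge1$ & $(v_i-6)^2/2+\Phi(k)-\nu$
\end{tabular}
\end{center}
All are nonnegative, since $\Phi(k)\ge11/2$ for $1\le k\le8$.

The cycle from $\mathbf 0$ that waits six times, samples and serves both receivers has reduced cost zero, so $\rho\le11$. Following tight moves leads to a tight cycle. It must contain a wait, since the other moves have positive original cost. Thus $\rho=11$, and every tight cycle has reduced cost zero. Such a cycle must serve at $k=0$, and its next wait is free only at $\mathbf 0$. It follows that $Z=Y-\Psi$ is the least reduced cost of a path to $\mathbf 0$. In particular, the limit is unique and continuous in $\nu$.

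Set $\nu=5/2$. From $k\ge1$, a path either has a move costing at least $5/2$, or it waits, samples and serves both receivers at once. This gives
\begin{gather*}
Z(1,2,2)=0,\quad Z(1,1,2)=\tfrac12,\quad Z(1,1,3)=1,\\
Z(1,1,4)=\tfrac52,\quad Z(k,8,5)=\tfrac52\ \ (k\ge1).
\end{gather*}
The next values follow in order, each by one minimization over moves. By Lemma~\ref{lem:mono}(iii), we need only serve the older receiver.
\begin{gather*}
Z(0,0,2)=\tfrac72,\quad Z(0,0,3)=\tfrac92,\quad Z(0,0,4)=2,\\
Z(0,6,2)=\tfrac72,\quad Z(0,7,3)=5,\quad Z(0,8,3)=\tfrac{13}2,\\
Z(0,8,4)=4,\quad Z(k,8,4)=4\ \ (k\ge2),\\
Z(2,7,3)=4,\quad Z(2,8,3)=\tfrac{13}2,\\
Z(1,7,3)=4,\quad Z(1,8,3)=6.
\end{gather*}
Since $\Phi(8)-\Phi(7)=-3/2$, as $\alpha\to0$ and $\nu\to5/2$,
\begin{align}
\alpha D(k,7,3)\to k/2,\qquad k=0,1,2.\label{eq:Dlim}
\end{align}
Also, serving is not tight at $(1,2,2)$, and serving RX$_1$ is the only tight move at $(0,6,2)$. These two facts persist on $I$ if $I$ is small.

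\emph{An exact tie.} Let $s=(1,6,2)$. For $\nu\in I$, the best paths from $s$ that begin by sampling, serving RX$_1$ and waiting cost $\nu+1$, $6-\nu$ and approximately $4$. So for small $\alpha$, idling is not optimal at $s$ for any $\nu\in I$. Further, $f(\nu)=Q(s,1)-Q(s,3)$ is positive at the left end of $I$ and negative at the right end.

For fixed small $\alpha$, $U$ is continuous in $\nu$. To see this, note that $\rho^\star<16$, so every optimal stationary policy samples at $(8,8,8)$. Through failed links and source changes, it then reaches $(0,8,8)$ from every state. The difference of two solutions of \eqref{eq:bellman} is subharmonic for the optimal policy of the second. Its maximum, and likewise its minimum, is therefore attained at $(0,8,8)$. Hence the normalized solution is unique, and boundedness gives continuity.

Let $\nu_\alpha$ be the largest zero of $f$ in $I$. There, actions $1$ and $3$ are both optimal at $s$. Both are then tight in the limit, so $\nu_\alpha\to5/2$.

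\emph{The tie breaks toward sampling.} Take $\nu=\nu_\alpha$. Action $1$ is optimal at $(0,6,2)$, so Lemma~\ref{lem:marg}, \eqref{eq:M1} and \eqref{eq:Dlim} give
\[
D(0,6,2)\le\frac{1+\frac34\alpha D(1,7,3)}{a_p}\to\frac{11}2 .
\]
Since sampling is optimal at $s$,
\[
D(s)\le1+D(0,6,2)+\alpha D(0,7,3)\le\tfrac{13}2+o(1).
\]
If action $1$ were optimal at $s^+=(1,7,2)$, we would have
\[
D(s)\ge\frac{1+\frac34\alpha D(2,7,3)}{a_p}\to7 .
\]
So for small $\alpha$, no transmission is optimal at $s^+$. By continuity, this remains true for $\nu$ slightly above $\nu_\alpha$, where $f(\nu)<0$.
\end{proof}

Theorem~\ref{thm:two} is consistent with \cite[Thm.~2]{HA2}. At $(1,7,2)$, transmitting still beats idling, but sampling beats both.

We close by evaluating the conditions at the parameters $\alpha=0.2$ and $p=0.4$ used in \cite{HA2,HA3}, for which $\beta=3/13$. In the model of \cite{HA3}, each receiver pushes to one random peer with success probability $p_v$, so $r\ge1-e^{-p_v}$. Corollary~\ref{cor:sym} then gives a threshold in the optimal policy for every $n$ and all costs once $p_v\ge0.27$. This includes cases in which gossip is less reliable than the direct link. For general topologies, take $n=1000$, equal direct links, and independent incoming links with $q=0.8$. Condition \eqref{eq:ca} holds for every $\Delta\ge5$, and \eqref{eq:fail} holds for $1\le\Delta\le4$. In this example, the in-degree that guarantees a threshold over all weighted networks is exactly five.

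\section{Conclusion}

We gave explicit conditions under which the optimal sampling and transmission policy of an arbitrary gossip network has a threshold in the lag of its oldest receiver. Symmetric networks have this structure when $\alpha(1-p)(1-r)\le pr$ or when sampling is free, but it can fail otherwise, even with two receivers. For weighted networks with equal direct links and independent incoming links, we found the in-degree that guarantees it up to an additive constant. We have not shown that \eqref{eq:cb} or \eqref{eq:sym} is tight. It also remains open whether the transmit-versus-idle gap is monotone in every symmetric network when $\sigma>p$ and $C_s>0$.

\end{document}
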